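# Two normalizing flows are necessary and sufficient for diffusion score matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching after a normalizing flow is a special case of diffusion score matching (DSM), and flows have been proposed as a way to learn the diffusion matrix. We ask how many flows are needed, with their losses added, to recover the statistical efficiency of an arbitrary diffusion matrix. In every dimension $D\ge2$ the answer is two. Under mild integrability conditions, a pair of flows approximates the asymptotic covariance of any DSM estimator arbitrarily well, although exact smooth representation needs at least $(D+1)/2$ flows. A single flow can lose an unbounded factor. We construct exponential families of fixed dimension on which DSM approaches the Cramér–Rao bound while the variance of the best flow diverges, even if that flow is chosen with knowledge of the true distribution. The first result uses convex integration, and the second a rigidity theorem for inverse metrics.

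## 1 Introduction

Score matching (SM) fits a density without computing its normalizing constant (Hyvärinen, 2005). It can be much less efficient than maximum likelihood, notably for the weights of separated modes (Wenliang & Kanagawa, 2020; Koehler et al., 2023). Diffusion score matching (Barp et al., 2019) reweights the loss by a matrix field $m(x)$. For a given $m$, Qin & Risteski (2024) bound the asymptotic covariance through a Poincaré constant, and Nagai & Yano (2026) characterize when it equals the Cramér–Rao bound.

The matrix still has to be chosen. Gong & Li (2021) showed that SM after a flow $T$ is DSM with $m=(\nabla T)^{-1}$, and suggested using flows to train $m$. On the line every weight arises from a transformation (see also Kume & Walker, 2026). In higher dimensions flows give only flat metrics, and it is known that some metrics come from no map (Gong & Li, 2021; Zhang et al., 2023). This leaves the statistical question open. An estimator of finitely many parameters depends on $m$ only through finitely many functions, so a flow very different from $m$ might perform equally well.

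In this paper we determine the cost of the restriction to flows, and show how to remove it. Our contributions are the following.

- **Two flows are sufficient.** In any dimension, the sum of two flow-transformed SM losses approximates any DSM loss and its asymptotic covariance (Theorem 3.1, Corollary 3.1).
- **Two flows are necessary.** For every $D\ge2$, the best single flow can be worse than a diffusion matrix by an arbitrarily large factor (Theorem 3.2). The lower bounds of Koehler et al. (2023) concern SM in fixed coordinates. This one holds in all coordinate systems at once.
- **Curvature is detected through sampling noise.** Single flows approximate every $mm^\top$ in $L^2_{\rm loc}$. If the target is curved, a derivative term in the empirical loss must blow up as they do so (Propositions 3.1 and 3.2).

## 2 Background: efficiency of diffusion score matching

### 2.1 Diffusion matrices, flows and asymptotic covariance

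Gradients of scalars are columns, $\nabla$ of a vector field is its Jacobian, and $\operatorname{div}$ acts on the rows of a matrix.

Let $p_\theta$ be a smooth family of positive densities on $\mathbb R^D$ with $k$ parameters. The data have density $p=p_{\theta_0}$, and $\mathbb E$ denotes expectation under $p$. Let $\ell=\nabla_\theta\log p_\theta|_{\theta_0}$. We assume that $\mathbb E\ell=0$ and that the Fisher information $\mathcal I=\mathbb E[\ell\ell^\top]$ is finite and invertible.

DSM depends on $m$ only through the *weight* $A=mm^\top$, a smooth field of positive definite matrices. The estimator minimizes the sample mean of

$$
\tfrac12 s_\theta^\top As_\theta+\operatorname{tr}(A\nabla s_\theta)+(\operatorname{div}A)^\top s_\theta,\qquad s_\theta=\nabla\log p_\theta. \tag{1}
$$

The $\theta$-gradient of (1) at $\theta_0$ is $\psi_A=p^{-1}\operatorname{div}(p\,\nabla\ell\,A)$. The asymptotic covariance is

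$$
V_A=H_A^{-1}\,\mathbb E[\psi_A\psi_A^\top]\,H_A^{-1},\qquad H_A=\mathbb E[\nabla\ell\,A\,\nabla\ell^\top], \tag{2}
$$

under the usual regularity conditions (Barp et al., 2019, Theorem 6).

We need a condition that excludes boundary terms at infinity. Call $A$ *admissible* if $\psi_A\in L^2(p)$ and there are cutoffs $\chi_n\in C_c^\infty(\mathbb R^D;[0,1])$ with $\chi_n\to1$ pointwise and $\nabla\ell\,A\nabla\chi_n\to0$ in $L^2(p)$. Then

$$
\psi_{\chi_nA}=\chi_n\psi_A+\nabla\ell\,A\nabla\chi_n\longrightarrow\psi_A\quad\text{in }L^2(p).
$$

Integrate by parts with $\chi_nA$. Fatou's lemma shows that $H_A$ is finite, and dominated convergence then gives

$$
\mathbb E\psi_A=0,\qquad H_A=-\mathbb E[\psi_A\ell^\top]. \tag{3}
$$

No nonzero combination of the $\ell_j$ is constant, so $H_A\succ0$. By Cauchy–Schwarz, $V_A\succeq\mathcal I^{-1}$. For an exponential family, (1) is quadratic in $\theta$, and admissibility alone gives a central limit theorem with covariance (2).

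A *flow* is a smooth injective map $T:\mathbb R^D\to\mathbb R^D$ with invertible Jacobian. Its weight is

$$
A_T=(\nabla T)^{-1}(\nabla T)^{-\top}.
$$

Applying SM to the transformed data and model gives the DSM estimator with weight $A_T$ (Gong & Li, 2021). Since (1) is linear in $A$, adding the SM losses of two flows gives DSM with weight $A_{T_1}+A_{T_2}$. Weights and flows may depend on $p$, but are held fixed while $\theta$ is optimized.

### 2.2 Motivating example: multivariate Student-t distribution

Consider the Student-t family with $D$ degrees of freedom,

$$
p_{a,s}(x)\propto\Big(\frac{s}{s^2+|x-a|^2}\Big)^{D},
$$

at $(a,s)=(0,1)$, with $D\ge2$. Take $m(x)=(1+|x|^2)I$, a multivariate version of the manual choice discussed by Gong & Li (2021).

The metric $A^{-1}$ is that of a sphere of radius $1/2$ in stereographic coordinates, and $p$ is its normalized volume. The components of

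$$
\ell=\frac{D}{1+|x|^2}\,\big(2x,\ |x|^2-1\big)
$$

are spherical harmonics of degree one. Hence $\psi_A=-4D\ell$. Logarithmic cutoffs show that $A$ is admissible, so $V_A=\mathcal I^{-1}$.

This efficient estimator uses a curved metric, so its weight is not that of a flow. We want to know whether flows can nevertheless match such estimators in general.

## 3 Diffusion matrix as a pair of normalizing flows

### 3.1 Two flows are sufficient

The loss (1) involves both $A$ and $\operatorname{div}A$. Two flows can approximate both uniformly, with no reference to a model.

**Theorem 3.1.** *Let $A$ be a weight on $\mathbb R^D$, let $0\le\chi\in C_c^\infty(\mathbb R^D)$, and let $\varepsilon>0$. There are smooth diffeomorphisms $T_1,T_2$ of $\mathbb R^D$, linear outside a compact set, such that $\tilde A=A_{T_1}+A_{T_2}$ satisfies*

$$
|\tilde A-\chi A|+|\operatorname{div}(\tilde A-\chi A)|\le\varepsilon\quad\text{on }\mathbb R^D.
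$$

If the two flows stretch one direction by factors $\mu_1$ and $\mu_2$, their joint weight in that direction is $\mu_1^{-2}+\mu_2^{-2}$. We let the two factors oscillate while this sum stays nearly fixed. Define

$$
\rho(\mu)=1-\mu_1^{-2}-\mu_2^{-2},\qquad \Omega=\{\mu\in(0,\infty)^2:\rho(\mu)\ge0\}.
$$

The function $\rho$ is strictly concave, so $\Omega$ is convex. Write $\mathbf 1$ for a vector of ones.

**Lemma 3.1.** *Let $B$ be an open ball. Let $\omega:\bar B\to\mathbb R^D$ and $r:\bar B\to[\sqrt2,\infty)$ be smooth, with $r-\sqrt2$ compactly supported in $B$. There are constants $C,M$ and a compact set $K\subset\Omega$ with the following property. For every small $h>0$ there are $f\in C_c^\infty(B;\mathbb R^2)$ and $\mu:\bar B\to K$ such that*

$$
|f|+|\nabla f-(\mu-r\mathbf 1)\omega^\top|+\rho(\mu)\le Ch,\qquad \|f\|_{C^2}\le h^{-M}.
$$

The oscillations leave small errors with large derivatives. A common change of coordinates then corrects the divergence.

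**Lemma 3.2.** *Let $\bar A$ and $A_h$ be weights that all equal the same constant matrix outside a fixed ball. Suppose $A_h\to\bar A$ in $C^\alpha$ as $h\to0$, for some $\alpha\in(0,1)$. For small $h$ there are smooth diffeomorphisms $\phi_h$, equal to the identity outside a fixed ball, such that*

$$
\tilde A_h=(\nabla\phi_h\,A_h\,\nabla\phi_h^\top)\circ\phi_h^{-1}
$$

*satisfies $\tilde A_h\to\bar A$ and $\operatorname{div}\tilde A_h\to\operatorname{div}\bar A$ uniformly.*

The proofs are in Appendices A and B. The first uses the corrugation method of Nash (1954), Kuiper (1955) and Gromov (1986). The second is modeled on harmonic coordinates (DeTurck & Kazdan, 1981).

*Proof of Theorem 3.1.* Choose an open ball $B$ containing the support of $\chi$. Put

$$
A_0=\operatorname{diag}(\eta,\eta^2,\dots,\eta^D),\qquad \bar A=\chi A+2A_0,
$$

with $\eta>0$ so small that $|2A_0|\le\varepsilon/2$.

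By the min-max principle, the $i$-th largest eigenvalue $\beta_i(x)$ of $A^{-1/2}A_0A^{-1/2}$ lies in $[\eta^i/C,C\eta^i]$ on $\bar B$, with $C$ independent of $\eta$. After decreasing $\eta$, all these eigenvalues are simple. Since $\bar B$ is contractible, they have smooth orthonormal eigenvectors $o_i$. Set

$$
v_i=\sqrt{\chi+2\beta_i}\,A^{1/2}o_i,\qquad r_i=\sqrt{2+\chi/\beta_i}.
$$

Then $\bar A=\sum_iv_iv_i^\top$ and $A_0=\sum_ir_i^{-2}v_iv_i^\top$ on $\bar B$. Let $(\omega_i)$ be the basis dual to $(v_i)$, so that $\sum_iv_i\omega_i^\top=I$.

Apply Lemma 3.1 to each pair $(\omega_i,r_i)$, obtaining $f_i=(f_{i1},f_{i2})$ and $\mu_i=(\mu_{i1},\mu_{i2})$. For $j=1,2$ define

$$
S_j(x)=x+\sum_i r_i(x)^{-1}f_{ij}(x)\,v_i(x),
$$

extended by the identity outside $B$. On $B$,

$$
\nabla S_j=\sum_i\frac{\mu_{ij}}{r_i}\,v_i\omega_i^\top+O(h).
$$

The main term has positive determinant and a uniformly bounded inverse. For small $h$, $S_j$ is therefore a proper local diffeomorphism of $\mathbb R^D$, hence a diffeomorphism.

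On $B$, the weight of the flow $A_0^{-1/2}S_j$ is

$$
(\nabla S_j)^{-1}A_0(\nabla S_j)^{-\top}=\sum_i\mu_{ij}^{-2}v_iv_i^\top+O(h).
$$

Let $A_h$ be the sum of the two weights. It equals $\bar A$ outside $B$, and on $B$

$$
A_h=\sum_i\big(1-\rho(\mu_i)\big)v_iv_i^\top+O(h)=\bar A+O(h).
$$

We also have $\|A_h\|_{C^1}\le Ch^{-M}$. Interpolation gives

$$
\|A_h-\bar A\|_{C^\alpha}\le Ch^{1-\alpha-M\alpha},
$$

which tends to zero if $\alpha<1/(M+1)$. Take $\phi_h$ from Lemma 3.2 and put $T_j=A_0^{-1/2}S_j\circ\phi_h^{-1}$. Then $A_{T_1}+A_{T_2}=\tilde A_h$, and any sufficiently small $h$ works. ∎

**Corollary 3.1.** *Suppose $|\nabla^2\ell|+(1+|\nabla\log p|)|\nabla\ell|\in L^2(p)$. For every admissible weight $A$ and every $\varepsilon>0$, there are two flows such that $A_{T_1}+A_{T_2}$ is admissible and*

$$
|V_{A_{T_1}+A_{T_2}}-V_A|\le\varepsilon .
$$

*Proof.* Choose a cutoff $\chi$ with $\psi_{\chi A}$ close to $\psi_A$ in $L^2(p)$, and apply Theorem 3.1 with tolerance $\varepsilon'$. The moment assumption gives $\|\psi_{\tilde A}-\psi_{\chi A}\|_{L^2(p)}\le C\varepsilon'$. Since $\tilde A$ is bounded, cutoffs with $|\nabla\chi_n|\le 1/n$ show that it is admissible. By (2) and (3), the covariance is a continuous function of $\psi\in L^2(p)$ near $\psi_A$. ∎

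Approximation cannot be replaced by equality when $D\ge4$. If $A=\sum_{j=1}^NA_{T_j}$, then the $\frac{D(D+1)}2\binom{D+n}{D}$ Taylor coefficients of $A$ at the origin up to order $n$ are smooth functions of $ND\binom{D+n+1}{D}$ Taylor coefficients of the flows. By Sard's theorem, letting $n\to\infty$, exact representation of every weight requires $N\ge(D+1)/2$.

### 3.2 One flow is not sufficient

**Theorem 3.2.** *Let $D\ge2$ and $k=(D^2+5D+2)/2$. There is $c>0$ and, for every small $\delta>0$, a $k$-parameter exponential family $p_\theta\propto p\,e^{\theta^\top t}$ on $\mathbb R^D$, with $p$ smooth and positive and $t$ smooth and bounded, such that the following hold at $\theta_0=0$.*

1. *The weight $A=p^{-1}I$ is admissible. As $\delta\to0$, both $V_A$ and $\mathcal I^{-1}$ converge to $(k+1)(I+\mathbf 1\mathbf 1^\top)$.*
2. *Suitable pairs of flows attain the same limit.*
3. *Every single flow $T$ with $A_T$ admissible satisfies*
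$$
\operatorname{tr}V_{A_T}\ge c/\delta .
$$

The proof is in Appendix C. Part 3 places no bound on the derivatives or the complexity of $T$, and it includes flows that transform $p$ exactly into a Gaussian. It uses admissibility only through $\psi_{A_T}\in L^2(p)$ and the identities (3).

The density has $k+1$ modes on a Student-t background of mass $\delta$, and the parameters control the masses of the modes. The statistics $t_j$ are Newtonian potentials of the modes. Small variance forces $\operatorname{div}(pA\nabla t_j)$ to be nearly zero between the modes. With enough modes, this forces $A$ to be nearly a constant multiple of $p^{-1}I$ there, and that weight is curved.

### 3.3 Interpreting the gap using curvature

The last step needs care, because closeness of the weights alone is no obstruction.

**Proposition 3.1.** *For every weight $A$ there are flows $T_n$ with $A_{T_n}\to A$ in $L^2_{\rm loc}(\mathbb R^D)$.*

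The proof, in Appendix D, is in the spirit of the Lusin theorem for gradients (Alberti, 1991). The flows are affine on many small pieces and pull those pieces apart. On bounded regions they therefore approximate every population diffusion Fisher divergence. The empirical loss also contains $\operatorname{div}A$, and this term detects the gaps between the pieces.

**Proposition 3.2.** *Let $U\subset\mathbb R^D$ be open and let $A$ be a weight on $U$. Suppose that $T_n$ are flows, that $A_{T_n}\to A$ in $L^2_{\rm loc}(U)$, and that $\operatorname{div}A_{T_n}$ is bounded in $L^2_{\rm loc}(U)$. Then the metric $A^{-1}$ is flat on $U$.*

The proof is in Appendix E. The closest results are the rigidity theorems of Lewicka & Pakzad (2011) and Kupferman et al. (2019). They assume that $\nabla T_n$ approaches the orientation-preserving isometries in an integral norm. Here the hypotheses concern only the inverse Jacobians, and $\nabla T_n$ may be arbitrarily large on small sets. Proposition 3.1 shows that the divergence bound cannot be dropped.

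## 4 Conclusion

In every dimension $D\ge2$, parameterizing the diffusion matrix by one flow can cost an unbounded factor in variance, and adding the loss of a second flow removes this cost. The positive result is an existence theorem. Its flows oscillate rapidly, and we make no claim about the cost of training them. The negative result uses a specially constructed model with $O(D^2)$ parameters. We do not know the smallest number of parameters for which a gap occurs.

## A Proof of Lemma 3.1

**Loops with a prescribed mean.** Let $w(u)=\sqrt{1+e^{2u}}$, so that $w',w''>0$. The curve $\Gamma(u)=(w(u),w(-u))$ parameterizes $\partial\Omega$. Write $\langle\cdot\rangle$ for the average over $s\in[0,2\pi]$. For $\tau\ge0$ and $b\in\mathbb R$, set

$$
\kappa(\tau,b)=\langle w(b+\sqrt\tau\sin s)\rangle,
$$

$$
\Psi(\tau,b)=\langle\Gamma(b+\sqrt\tau\sin s)\rangle=\big(\kappa(\tau,b),\kappa(\tau,-b)\big).
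$$

The function $\kappa$ is smooth and even in $\sqrt\tau$, so it is smooth in $(\tau,b)$ up to $\tau=0$. We have $\partial_b\kappa>0$, and integration by parts gives

$$
\partial_\tau\kappa=\tfrac12\langle w''(b+\sqrt\tau\sin s)\cos^2s\rangle>0.
$$

Hence $\det\nabla\Psi<0$.

The map $\Psi$ is injective: for distinct points with $\tau'\ge\tau$, its first component strictly increases if $b'\ge b$, and its second does if $b'\le b$. It is proper, because $w(u)\ge e^u$. It maps $\{\tau=0\}$ onto $\partial\Omega$ and, by strict concavity of $\rho$, maps $\{\tau>0\}$ into the interior of $\Omega$. The latter image is open and relatively closed, so it is the whole interior.

Thus $\Psi$ has a smooth inverse $(\tau(\mu),b(\mu))$ on $\Omega$. Both $\tau$ and $\rho$ vanish exactly on $\partial\Omega$, and $\nabla\rho\ne0$. Therefore $\tau\le C\rho$ on compact subsets of $\Omega$.

**Corrugations.** Take the closed cubes $Q$ of a grid of side $h$ that meet the support of $r-\sqrt2$. Color them with $2^D$ colors according to the parities of their coordinates. Let $\chi_Q$ be a rescaled fixed cutoff with values in $[0,1]$, equal to one on $Q$ and supported in the concentric cube of side $3h/2$. For small $h$ these supports lie in $B$, and supports of the same color are disjoint. Let $\omega_Q$ be the value of $\omega$ at the center of $Q$.

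Start from $f^0=0$ and $\mu^0=r\mathbf 1\in\Omega$. For $c=1,\dots,2^D$, evaluate $\tau$ and $b$ at $\mu^{c-1}(x)$ and define

$$
\gamma(x,s)=\Gamma\big(b+\sqrt{\tau+h}\,\sin s\big),\qquad P(x,s)=\int_0^s\big(\gamma(x,s')-\langle\gamma(x,\cdot)\rangle\big)\,ds'.
$$

The function $P$ is periodic in $s$. With sums over the cubes of color $c$, and a frequency $\lambda_c$ chosen below, put

$$
f^c=f^{c-1}+\lambda_c^{-1}\sum_Q\chi_Q\,P(x,\lambda_c\omega_Q^\top x),
$$

$$
\mu^c=\mu^{c-1}+\sum_Q\chi_Q\big(\gamma(x,\lambda_c\omega_Q^\top x)-\mu^{c-1}\big).
$$

At each point, $\mu^c$ is a convex combination of $\mu^{c-1}$ and a value of $\gamma$. By induction it stays in a compact subset of $\Omega$ independent of $h$. In particular,

$$
\langle\gamma\rangle=\Psi(\tau+h,b)=\mu^{c-1}+O(h).
$$

Suppose inductively that each $C^n$ norm of $\mu^{c-1}$ and $f^{c-1}$ is bounded by a power of $1/h$. Since $\tau+h\ge h$, the same holds for $\gamma$ and $P$. Choose $\lambda_c$ to be a sufficiently large fixed power of $1/h$. Then $|f^c-f^{c-1}|\le h$ and

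$$
\nabla(f^c-f^{c-1})=\sum_Q\chi_Q(\gamma-\langle\gamma\rangle)\omega_Q^\top+O(h)=(\mu^c-\mu^{c-1})\omega^\top+O(h).
$$

The polynomial bounds pass to $f^c$ and $\mu^c$. Let $f$ and $\mu$ be the final iterates. Summing over $c$ proves all the claims except the bound on $\rho(\mu)$.

Both $\gamma$ and $\mu^{c-1}$ lie within $C\sqrt{\tau+h}$ of $\Gamma(b)$, and $\rho(\gamma)=0$. Bounding the second derivative of $\rho$ on the segment between them gives

$$
\rho(\mu^c)\le\rho(\mu^{c-1})+C(\tau+h)\le C\big(\rho(\mu^{c-1})+h\big).
$$

Every point has $\rho(\mu^c)=0$ at some stage: at stage $c$ if it lies in a cube of color $c$, and at stage $0$ if it lies in none. The number of stages does not depend on $h$, so $\rho(\mu)\le Ch$. ∎

## B Proof of Lemma 3.2

Let the weights be constant outside $B(0,R)$. For a diffeomorphism $\phi=\mathrm{id}+u$ with $J=\det\nabla\phi>0$, the change of variables formula for the divergence gives

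$$
(\operatorname{div}\tilde A_h)\circ\phi=J^{-1}\operatorname{div}(J\,\nabla\phi\,A_h). \tag{4}
$$

Regard the weights as functions on the torus obtained from $[-4R,4R]^D$. On this torus we solve

$$
\operatorname{div}\big(\det(I+\nabla u)(I+\nabla u)A_h\big)=\operatorname{div}\bar A+\Lambda u, \tag{5}
$$

where $\Lambda$ is a large constant depending only on $\bar A$. Equation (5) reads $\mathcal Lu=\operatorname{div}N_h(u)$, with

$$
\mathcal Lu=\Lambda u-\operatorname{div}\big(\nabla u\,\bar A+(\operatorname{div}u)\bar A\big),
$$

$$
N_h(u)=\det(I+\nabla u)(I+\nabla u)A_h-\bar A-\nabla u\,\bar A-(\operatorname{div}u)\bar A.
$$

**The linear problem.** The system $\bar A^{-1}\mathcal L$ has smooth coefficients and is in divergence form up to lower-order terms. Its principal quadratic form is

$$
|\bar A^{-1/2}\,\nabla u\,\bar A^{1/2}|^2+(\operatorname{div}u)^2,
$$

with the Frobenius norm. So it is strongly elliptic, and it is coercive on $H^1$ when $\Lambda$ is large. The Lax–Milgram theorem and the Schauder estimates for such systems (Giaquinta & Martinazzi, 2012, Chapter 5) show that $\mathcal Lu=\operatorname{div}F$ has a unique solution for $F\in C^\alpha$, with

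$$
\|u\|_{C^{1,\alpha}}\le C_0\|F\|_{C^\alpha}.
$$

**The nonlinear problem.** Let $e_h=\|A_h-\bar A\|_{C^\alpha}$, so that $\|N_h(0)\|_{C^\alpha}=e_h$. The space $C^\alpha$ is an algebra. On the ball of radius $a\le1$ in $C^{1,\alpha}$, the map $N_h$ therefore has Lipschitz constant $O(e_h+a)$. For small $h$, the contraction principle gives a solution of (5) with $\|u\|_{C^{1,\alpha}}\le2C_0e_h$.

Difference quotients of $u$ solve linear systems whose leading coefficients are $C^\alpha$-close to those of $\mathcal L$. Since $A_h$ is smooth, Schauder estimates give $u\in C^{2,\alpha}$, and repeated differentiation gives $u\in C^\infty$.

Outside $B(0,R)$, equation (5) has no explicit dependence on $x$. There each $\partial_iu$ solves a homogeneous system with uniform ellipticity and uniformly $C^\alpha$ coefficients. The interior estimate gives

$$
\|u\|_{C^2(\{2R\le|x|\le3R\})}\le C\|u\|_{C^1}\to0.
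$$

**Returning to $\mathbb R^D$.** Fix a cutoff $\zeta$ equal to one on $B(0,2R)$ and supported in $B(0,3R)$. Set $\phi_h=\mathrm{id}+\zeta u$. Then $\phi_h\to\mathrm{id}$ in $C^1$, so $\phi_h$ is a diffeomorphism for small $h$, and $\tilde A_h\to\bar A$ uniformly.

On $B(0,2R)$, the right side of (4) equals $J^{-1}(\operatorname{div}\bar A+\Lambda u)$, which tends uniformly to $\operatorname{div}\bar A$. Elsewhere it tends uniformly to $0=\operatorname{div}\bar A$, because $A_h$ is constant and $\zeta u\to0$ in $C^2$ there. Composing with $\phi_h^{-1}$ completes the proof. ∎

## C Proof of Theorem 3.2

We use Proposition 3.2 and the inequality of Nečas (1966): on a bounded connected Lipschitz domain,

$$
\|f-\bar f\|_{L^2}\le C\|\nabla f\|_{H^{-1}}, \tag{6}
$$

where $\bar f$ is the mean of $f$. All constants below are independent of $\delta$ and $T$.

**Step 1: the locations of the modes.** Let $\mathcal Q$ be the span of the polynomials in $z\in\mathbb R^D$ of degree at most two and the $D$ components of $|z|^2z$. Its dimension is $k$. Choose points $z_1,\dots,z_k$ such that no nonzero element of $\mathcal Q$ vanishes at all of them. Choose $r_0$ and $R$ so that the balls $\bar B(z_j,3r_0)$ are disjoint and lie in $B(0,R)$. Since $D\ge2$, the domain

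$$
U=B(0,R)\setminus\bigcup_j\bar B(z_j,r_0)
$$

is connected.

Let $\Phi(|x|)$ be the fundamental solution of $-\Delta$, and put $\Phi_j(x)=\Phi(|x-z_j|)$. For a symmetric traceless matrix $S$, a vector $b$ and $y=x-z_j$,

$$
\operatorname{tr}(S\nabla^2\Phi_j)+b^\top\nabla\Phi_j=c_D|y|^{-D-2}\big(D\,y^\top Sy-|y|^2\,b^\top y\big),\qquad c_D>0.
$$

For fixed $x$, the bracket is an element of $\mathcal Q$ evaluated at $z_j$. If it vanishes for every $j$, it vanishes identically, and then $S=0$ and $b=0$.

Let $\sigma$ be a smooth symmetric matrix field with traceless part $\sigma^\circ$. As $\Phi_j$ is harmonic on $\bar U$, the left side above equals $\operatorname{div}(\sigma\nabla\Phi_j)$ when $S=\sigma^\circ$ and $b=\operatorname{div}\sigma$. Compactness of $\bar U$ therefore gives the pointwise bound

$$
|\sigma^\circ|+|\operatorname{div}\sigma|\le C\sum_j|\operatorname{div}(\sigma\nabla\Phi_j)|\quad\text{on }U. \tag{7}
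$$

**Step 2: an inequality for all flows.** Let $p_*\propto(1+|x|^2)^{-(D+1)/2}$ be the multivariate Cauchy density. We claim that every flow satisfies

$$
\|p_*A_T\|_{L^2(U)}\le C\sum_j\|\operatorname{div}(p_*A_T\nabla\Phi_j)\|_{L^2(U)}. \tag{8}
$$

Suppose not. Multiplying a flow by a constant rescales its weight. So there are flows $T_n$ for which $\sigma_n=p_*A_{T_n}$ has norm one and the sum on the right tends to zero. By (7), $\sigma_n^\circ\to0$ and $\operatorname{div}\sigma_n\to0$ in $L^2(U)$.

Write $\sigma_n=a_nI+\sigma_n^\circ$. Then

$$
\nabla a_n=\operatorname{div}\sigma_n-\operatorname{div}\sigma_n^\circ\to0\quad\text{in }H^{-1}(U).
$$

By (6), a subsequence of $\sigma_n$ converges in $L^2(U)$ to $aI$, with a constant $a>0$. Thus $A_{T_n}\to ap_*^{-1}I$ in $L^2(U)$, and $\operatorname{div}A_{T_n}$ is bounded in $L^2(U)$. Proposition 3.2 implies that the metric $p_*|dx|^2$ is flat on $U$.

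With $e^{2w}=p_*$, the scalar curvature of this metric is

$$
-(D-1)e^{-2w}\big(2\Delta w+(D-2)|\nabla w|^2\big).
$$

It is real analytic on $\mathbb R^D$ and positive at the origin, so it cannot vanish on $U$. This contradiction proves (8).

**Step 3: the model.** Fix a smooth radial probability density $g_0$ supported in $\{R<|x|<R+1\}$. For $1\le j\le k$, let $g_j$ be a smooth probability density, radial about $z_j$ and supported in the shell $\{1\le\delta\Phi_j\le1+\delta\}$. For small $\delta$ this shell lies in $B(z_j,r_0)$. Define

$$
p=\frac{1-\delta}{k+1}\sum_{i=0}^kg_i+\delta p_*,\qquad t_j=\delta\,\Phi*(g_j-g_0),\qquad p_\theta\propto p\,e^{\theta^\top t}.
$$

Then $\ell=t-\mathbb Et$.

By Newton's theorem, the average of $\Phi(|x-y|)$ over the sphere $|y|=s$ is $\min\{\Phi(|x|),\Phi(s)\}$. This has three consequences.

- On $U$ we have $\nabla t_j=\delta\nabla\Phi_j$. Also $p=\delta p_*$ there.
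- Everywhere $|t_j|\le C$, and on the support of $g_i$ we have $t_j=1_{\{i=j\}}+O(\delta)$, for $0\le i\le k$.
- At infinity, $|\nabla t_j|+|\nabla^2t_j|=O(|x|^{-D})$.

Fix cutoffs $\xi_j$ equal to one on $B(z_j,2r_0)$ and supported in $B(z_j,3r_0)$. The complement of the supports of the $g_i$ has probability at most $\delta$. Hence

$$
\mathbb E|t-\xi|^2\le C\delta. \tag{9}
$$

**Step 4: the curved weight.** For $A=p^{-1}I$ we have

$$
(\psi_A)_j=\frac{\Delta t_j}{p}=-\frac{\delta(k+1)}{1-\delta}(\pi_j-\pi_0),\qquad \pi_i=\frac{(1-\delta)g_i}{(k+1)p}\in[0,1].
$$

For fixed $\delta$ and standard cutoffs at radius $n$,

$$
\mathbb E|\nabla t\,A\nabla\chi_n|^2=\int\frac{|\nabla t\,\nabla\chi_n|^2}{p}=O\big(n^{D}\,n^{-2D-2}\,n^{D+1}\big)\to0.
$$

So $A$ is admissible.

Let $Z\in\{0,\dots,k,*\}$ be the mixture label, and put $e_i=1_{\{Z=i\}}$. Then $\pi_i=\mathbb E[e_i\mid x]$ is the best $L^2$ predictor of $e_i$. Comparing it with the indicator of the support of $g_i$ gives $\mathbb E(\pi_i-e_i)^2\le\delta$. Step 3 also gives $\mathbb E(t_j-e_j)^2\le C\delta$.

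As $\delta\to0$, the law of $Z$ tends to the uniform law on $\{0,\dots,k\}$. Put $W=I+\mathbf 1\mathbf 1^\top$ and $d=(\pi_j-\pi_0)_{j=1}^k$. Computing the moments of the indicators yields

$$
\mathcal I\to\frac{W^{-1}}{k+1},\qquad \mathbb E[d\ell^\top]\to\frac{I}{k+1},\qquad \mathbb E[dd^\top]\to\frac{W}{k+1}.
$$

By (2) and (3), $V_A\to(k+1)W$. This proves part 1.

For fixed $\delta$, the functions $\nabla\ell$, $\nabla^2\ell$ and $\nabla\log p$ are bounded. Part 2 follows from Corollary 3.1.

**Step 5: a single flow.** Let $A_T$ be admissible. Write $\psi=\psi_{A_T}$, $H=H_{A_T}$ and $\|\psi\|^2=\mathbb E|\psi|^2$. On $U$,

$$
\delta\operatorname{div}(p_*A_T\nabla\Phi_j)=p_*\psi_j,\qquad \int_U|p_*\psi|^2\le C\int_Up_*|\psi|^2\le\frac C\delta\|\psi\|^2.
$$

Thus (8) gives $\|p_*A_T\|_{L^2(U)}\le C\delta^{-3/2}\|\psi\|$. Since $\nabla\xi_i$ is supported in $U$, integration by parts gives

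$$
|\mathbb E[\xi_i\psi_j]|=\delta^2\Big|\int_U\nabla\xi_i^\top\,p_*A_T\,\nabla\Phi_j\Big|\le C\sqrt\delta\,\|\psi\|.
$$

By (3), $H=-\mathbb E[\psi\xi^\top]-\mathbb E[\psi(t-\xi)^\top]$. Together with (9), this shows that $|H|\le C\sqrt\delta\,\|\psi\|$. Therefore

$$
\|\psi\|^2=\operatorname{tr}(HV_{A_T}H)\le C\delta\,\|\psi\|^2\operatorname{tr}V_{A_T}.
$$

Finally $\psi\ne0$, because $H\succ0$. Part 3 follows. ∎

## D Proof of Proposition 3.1

By a diagonal argument it suffices to approximate $A$ in $L^2(B)$ for one ball $B$. Choose a constant $K$ such that $W_a=KI-A(a)^{-1/2}\succeq I$ for all $a\in\bar B$. Consider the ellipsoids $\{q\le1\}$, where

$$
q(x)=r^{-2}(x-a)^\top W_a(x-a),\qquad a\in B,\ r>0.
$$

They have bounded eccentricity. By Vitali's theorem, finitely many disjoint ones, contained in $B$ and of diameter at most $\varepsilon$, cover $B$ up to measure $\varepsilon$.

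Let $\beta$ be smooth and nonincreasing, equal to one on $[0,1-\varepsilon]$ and to zero near $1$. Set $T(x)=Kx$ outside the ellipsoids, and $T(x)=Kx-\beta(q(x))W_a(x-a)$ inside each of them. There the Jacobian is symmetric, and

$$
\nabla T=KI-\beta W_a-2r^{-2}\beta'\,W_a(x-a)(x-a)^\top W_a\succeq A(a)^{-1/2}.
$$

So $T$ is a proper local diffeomorphism of $\mathbb R^D$, hence a diffeomorphism, and $A_T$ is bounded independently of $\varepsilon$. On $\{q\le1-\varepsilon\}$ we have $A_T=A(a)=A+O(\varepsilon)$. The rest of $B$ has measure $O(\varepsilon)$, so $\|A_T-A\|_{L^2(B)}\to0$. ∎

## E Proof of Proposition 3.2

Fix a ball $B$ with $\bar B\subset U$, and write $A_n=A_{T_n}$. We pass to subsequences freely, and assume $A_n\to A$ almost everywhere. Reflecting and translating $T_n$ does not change $A_n$. So we may assume that $\det\nabla T_n>0$ and that each coordinate of $T_n$ has median zero on $B$. Then

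$$
O_n:=\nabla T_n\,A_n^{1/2}\in SO(D).
$$

**Step 1: compactness.** This step follows the idea of the strong constancy lemma of Allard (1986). Choose $\lambda>0$ with $A\succeq\lambda^2I$ on $B$, and put $L=1+\operatorname{diam}(B)/\lambda$. Let $f_n$ be one coordinate of $T_n$, truncated to $[-L,L]$. Then $|A_n^{1/2}\nabla f_n|\le1$, and

$$
A\nabla f_n=A_n\nabla f_n-f_n\operatorname{div}(A-A_n)+\operatorname{div}\big(f_n(A-A_n)\big). \tag{10}
$$

The first two terms on the right are bounded in $L^2(B)$, which embeds compactly in $H^{-1}(B)$. The third tends to zero in $H^{-1}(B)$. Since $A^{-1}$ is smooth on $\bar B$, the sequence $\nabla f_n$ is precompact in $H^{-1}(B)$. By (6), we may assume that $f_n\to f$ in $L^2(B)$ and almost everywhere.

The hypotheses give $\operatorname{div}(A-A_n)\rightharpoonup0$ in $L^2(B)$. Passing to the limit in (10), we find that $A_n\nabla f_n\to A\nabla f$ in distributions. As $A_n^{1/2}\to A^{1/2}$ in $L^2$, the weak-$*$ limit of the bounded sequence $A_n^{1/2}\nabla f_n$ is $A^{1/2}\nabla f$.

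In particular $f$ is $1/\lambda$-Lipschitz. It has median zero, so $|f|\le L-1$. At almost every point the truncation is therefore inactive for large $n$. Applying this to every coordinate gives a Lipschitz map $T$ on $\bar B$ with

$$
T_n\to T\ \text{ a.e.},\qquad O_n\overset{*}{\rightharpoonup}O:=\nabla T\,A^{1/2},\qquad \|O\|_{\rm op}\le1.
$$

**Step 2: no volume is lost.** Let $\varphi\ge0$ be continuous, compactly supported, and at least one on $T(\bar B)$. By Fatou's lemma and the injectivity of $T_n$,

$$
\int_B\det A^{-1/2}\le\liminf_n\int_B\varphi(T_n)\det\nabla T_n\le\int_{\mathbb R^D}\varphi.
$$

Taking the infimum over $\varphi$ and using the area formula,

$$
\int_B\det A^{-1/2}\le|T(\bar B)|\le\int_B|\det O|\,\det A^{-1/2}.
$$

All singular values of $O$ are at most one, so they all equal one almost everywhere. Thus $O$ and $O_n$ have the same Frobenius norm, and weak convergence improves to strong convergence in $L^2(B)$. Hence $O\in SO(D)$ almost everywhere.

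**Step 3: regularity.** We finish with Reshetnyak's argument, in the Riemannian form used by Lewicka & Pakzad (2011) and Kupferman et al. (2019). Almost everywhere, $\nabla T^\top\nabla T=A^{-1}$ and $\det\nabla T>0$. Therefore

$$
\operatorname{cof}\nabla T=(\det A)^{-1/2}\,\nabla T\,A.
$$

The rows of the cofactor matrix of a Lipschitz map are weakly divergence free. So each coordinate $T^i$ solves

$$
\operatorname{div}\big((\det A)^{-1/2}A\nabla T^i\big)=0,
$$

an elliptic equation with smooth coefficients. It follows that $T$ is smooth. It is then a local isometry from $(B,A^{-1})$ to Euclidean space, so $A^{-1}$ is flat on $B$. Since $B$ was arbitrary, $A^{-1}$ is flat on $U$. ∎
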